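# Inertial Newton Algorithms Accelerate Non-smooth Optimization, to Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that momentum accelerates the subgradient method on non-smooth non-convex losses. At every local minimizer of a generic tame loss, the inertial Newton algorithm INNA can be tuned to converge locally at rate $O(1/k^2)$, whereas subgradient descent is limited to $1/k$. No smoothing, function value or line search is used. We then introduce a version of INNA that stores $m$ vectors and converges at rate $O(1/k^m)$, without assuming weak convexity or Clarke regularity. With constant hyper-parameters and a short warm-up, it reaches accuracy $\varepsilon$ in $O(\varepsilon^{-1/m}\log(1/\varepsilon))$ iterations, also with cyclic mini-batches. This is optimal among all linear methods with constant coefficients and $m$ stored vectors. For INNA on difference-of-convex losses, which include ReLU networks, no warm-up is needed. The Newton term is essential here: the same statement is false for the heavy ball method.

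## 1 Introduction

Does momentum make the subgradient method faster? More precisely, can a fixed linear recursion, fed with raw subgradients of a non-smooth non-convex loss, converge at a better order than subgradient descent?

For smooth losses, local acceleration goes back to Polyak (1964). For non-smooth losses, worst-case theory is discouraging, since subgradient descent is already optimal for convex problems in high dimension (Nemirovski and Yudin, 1983). Faster methods for structured problems rely on smoothing (Nesterov, 2005; Duchi et al., 2012), on models built from several subgradients (Han and Lewis, 2023; Zhang and Sra, 2025), or on inner loops and line searches (Davis and Jiang, 2022). Randomized momentum methods are optimal for a different task, that of finding Goldstein stationary points (Cutkosky et al., 2023). On tame losses, subgradient descent has asymptotic guarantees (Davis et al., 2020) and, in the semi-algebraic case, stationarity rates (Chzhen and Schechtman, 2026). None of these results shows that a plain momentum recursion converges faster.

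Castera et al. (2021) obtained INNA by discretizing the system of Alvarez et al. (2002),
$$\ddot\theta+\alpha\dot\theta+\beta\nabla^2\mathcal J(\theta)\dot\theta+\nabla\mathcal J(\theta)=0 .$$
They proved that its accumulation points are critical. On a non-smooth Rosenbrock function, they observed that the Newton term suppresses oscillations. They left open the rate of the discrete algorithm and the structural role of the hyper-parameters.

Near a typical minimizer, a tame loss is a valley with a smooth floor and steep walls. Subgradient descent with step $\gamma$ bounces between the walls with amplitude $\gamma$, and needs $1/\gamma$ iterations to travel along the floor. We show that INNA travels equally fast, but bounces with amplitude $\beta\gamma$, and that $\beta$ can be taken proportional to $\gamma$. More generally, with $\Delta\theta_k=(\theta_{k+1}-\theta_k)/\gamma$ and $v_k$ a subgradient, we study
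$$\Delta(\Delta+\alpha)^{m-1}\theta+(1+\beta\Delta)^{m-1}v=0. \tag{1}$$
This is subgradient descent for $m=1$ and INNA for $m=2$. Our results on the number of iterations needed to reach and keep accuracy $\varepsilon$ are as follows.

| Method | Iterations | Statement |
|---|---|---|
| Subgradient descent, any small step-sizes | $\Omega(1/\varepsilon)$ | Proposition 5.2 |
| Heavy ball, required to succeed from every initial state | $\Omega(1/\varepsilon)$ | Proposition 5.3 |
| INNA, constant hyper-parameters | $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ | Theorems 3.1, 4.1 |
| Best method with $m$ vectors and constant coefficients | $\Theta(\varepsilon^{-1/m}\log(1/\varepsilon))$ | Theorems 3.1, 5.1 |
| Two vectors, coefficients scheduled in advance | $O(\log^2(1/\varepsilon))$ | Proposition 5.4 |

The mechanism has relatives outside optimization. For $\mathcal J=|\cdot|$, recursion (1) is a sigma-delta modulator of order $m$. Stable modulators of every order were built by Daubechies and DeVore (2003) and Güntürk (2003). Our reduction of the normal dynamics is in the spirit of sliding-mode control (Utkin, 1992). In continuous time, Attouch et al. (2012) used Hessian-driven damping to model inelastic shocks. The new difficulty here is that the quantizer is an unknown subgradient map, attached to an unknown curved manifold, along which the same recursion must also optimize.

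Section 2 presents the framework and the algorithm. Section 3 proves acceleration of every order, and Section 4 removes the warm-up for INNA. Section 5 treats optimality and the role of the hyper-parameters.

## 2 INNA$_m$: an Inertial Newton Algorithm of Order $m$

### 2.1 Tame Losses and Regular Minimizers

Let $\mathcal J=\sum_{n=1}^N\mathcal J_n$, where each $\mathcal J_n:\mathbb R^P\to\mathbb R$ is locally Lipschitz and *tame*, that is, definable in a fixed o-minimal structure (van den Dries, 1998). As in Castera et al. (2021), the oracle returns an arbitrary element of
$$D\mathcal J(\theta)=\sum_n\partial\mathcal J_n(\theta)\supset\partial\mathcal J(\theta),$$
where $\partial$ is the Clarke subdifferential. A point is *$D$-critical* if $0\in D\mathcal J(\theta)$. Euclidean norms are written $|\cdot|$.

**Definition 1 (Regular minimizer).** Let $p\ge3$. A local minimizer $\bar\theta$ is *$C^p$-regular* if there are an orthogonal splitting $\mathbb R^P=U\oplus V$, a $C^p$ map $\phi:U\to V$ with $\phi(0)=0$ and $\phi'(0)=0$, and $\mu>0$ with the following properties. Write
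$$\theta=\bar\theta+u+\phi(u)+z\quad(u\in U,\ z\in V),\qquad F(u)=\mathcal J(\bar\theta+u+\phi(u)).$$
Then, for $\theta$ near $\bar\theta$ and all $v=v^U+v^V\in D\mathcal J(\theta)$:

- **(R1)** $F$ is $C^p$, $\nabla F(0)=0$, and $H=\nabla^2F(0)$ is positive definite;
- **(R2)** $v^U+\phi'(u)^\top v^V=\nabla F(u)+O(|z|)$;
- **(R3)** $\langle v^V,z\rangle\ge\mu|z|$.

The manifold $\{z=0\}$ is the floor of the valley. It is unknown to the algorithm. For mini-batches we also use a sample-wise condition:

- **(R4)** each $F_n(u)=\mathcal J_n(\bar\theta+u+\phi(u))$ is $C^p$, and each $v\in\partial\mathcal J_n(\theta)$ satisfies (R2) with $F_n$ in place of $F$, as well as $\langle v^V,z\rangle=\mathcal J_n(\theta)-F_n(u)+o(|z|)$ as $\theta\to\bar\theta$.

**Proposition 2.1 (Regularity is generic).** *Fix $p\ge3$. For almost every $y\in\mathbb R^P$, the tilted loss $\mathcal J-\langle y,\cdot\rangle$ has finitely many $D$-critical points, and all its local minimizers are $C^p$-regular and satisfy (R4).*

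Conditions of this type, and their genericity under Clarke regularity, come from Drusvyatskiy et al. (2016), Davis et al. (2021) and Bianchi et al. (2024). Section 3.3 gives a proof for $D\mathcal J$ without that assumption. The minimizer of the example $100(\theta_2-|\theta_1|)^2+|1-\theta_1|$ of Castera et al. is regular, with floor $\{\theta_1=1\}$.

### 2.2 From INNA to INNA$_m$

Fix $m\ge1$ and $\alpha>0$. Put $\alpha_0=0$, $\alpha_j=\alpha$ for $j\ge1$, and
$$b_j=\binom{m-1}{j},\qquad c_j(\beta)=b_j\,\beta^{m-1-j}(1-\alpha\beta)^j .$$

> **Algorithm INNA$_m$.** Store $x^0=\theta$ and $x^1,\dots,x^{m-1}\in\mathbb R^P$, and set $x^m=0$. For $k\in\mathbb N$, take $v_k\in D\mathcal J(\theta_k)$ and update
> $$x^j_{k+1}=x^j_k+\gamma_k\big(x^{j+1}_k-\alpha_jx^j_k-c_j(\beta_k)v_k\big),\qquad 0\le j<m. \tag{2}$$

The algorithm starts *at rest* if $x_0^j=0$ for $j\ge1$. With constant hyper-parameters, eliminating $x^1,\dots,x^{m-1}$ gives (1). For $m=2$ and $w=x^1$, it reads
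$$\theta_{k+1}=\theta_k+\gamma_k(w_k-\beta_kv_k),\qquad w_{k+1}=w_k-\gamma_k\big(\alpha w_k+(1-\alpha\beta_k)v_k\big). \tag{3}$$
For constant $\beta$ this is exactly INNA, whose variable $\psi$ is given by $w=(\frac1\beta-\alpha)\theta-\frac1\beta\psi$.

**Assumption 1 (Hyper-parameters).** For some $\tau\in[0,1]$ and $\kappa\in(0,1]$,
$$\gamma_k=\frac{\gamma_0}{1+\tau\gamma_0k},\qquad \beta_k=\frac{\gamma_k}{\kappa}.$$
For each eigenvalue $\lambda$ of $H$, the roots of $s(s+\alpha)^{m-1}+\lambda$ have negative real parts.

The root condition holds for every $\alpha>0$ when $m\le2$. For any $m$ it holds when $\alpha$ is large: after division by $\alpha$, one root is $-\lambda\alpha^{-m}(1+o(1))$ and the others tend to $-1$. We write $t_k=\gamma_0+\dots+\gamma_{k-1}$.

## 3 Acceleration Results for INNA$_m$

### 3.1 Main Result: Each Stored Vector Gains One Power of $k$

**Theorem 3.1 (Acceleration of order $m$).** *Let $\bar\theta$ be a $C^{m+2}$-regular minimizer and let Assumption 1 hold. There are $r,\omega,C>0$, independent of $\kappa,\gamma_0,\tau$, with the following property. If $\kappa,\beta_0,\tau\le r$, and INNA$_m$ starts at rest with*
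$$|\theta_0-\bar\theta|\le r,\qquad |z_0|\le r\beta_0^m, \tag{4}$$
*then for all $k$,*
$$|\theta_k-\bar\theta|\le C\big(e^{-\omega t_k}+\gamma_k\beta_k^{m-1}\big). \tag{5}$$

### 3.2 Comments on Theorem 3.1

- *On decreasing step-sizes.* If $0<\tau\le\omega/m$, then $e^{-\omega t_k}\le(1+\tau\gamma_0k)^{-m}$. Both $|\theta_k-\bar\theta|$ and $\mathcal J(\theta_k)-\mathcal J(\bar\theta)$ are therefore $O(k^{-m})$, without averaging.
- *On constant step-sizes.* Take $\tau=0$, $\kappa=r$, and $\gamma$ a small multiple of $\varepsilon^{1/m}$. The error stays below $\varepsilon$ after $O(\varepsilon^{-1/m}\log(1/\varepsilon))$ iterations.
- *On the initialization.* From a fixed neighborhood of $\bar\theta$, condition (4) is reached by $O(\log(1/\beta_0))$ ordinary subgradient steps (Lemma 3.3).
- *On the constants.* They depend on $m$, $\alpha$, a bound on the subgradients and the data of Definition 1, but not otherwise on $P$. There is no conflict with the classical lower bounds, on whose hard instances $\mu$ tends to zero as the horizon grows.

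### 3.3 Preliminary Variational Results

**Proof of Proposition 2.1.** *Stratification.* We use the projection formula of Bolte et al. (2007) and the stratification theorem of Loi (1998). They partition the graph of $(\mathcal J_1,\dots,\mathcal J_N)$ into finitely many tame $C^p$ manifolds, called strata, such that:

- if $x\in S$ lies above $\theta$ and $v\in\partial\mathcal J_n(\theta)$, then $(v,-e_n)\perp T_xS$;
- if $x\in S$ and $x'\in S'\ne S$ tend to a point of $S'$, then unit vectors of $T_{x'}S'$ lie within $O(|x-x'|)$ of $T_xS$ (Verdier's condition), and $x-x'$ lies within $o(|x-x'|)$ of $T_xS$ (Whitney's condition).

By the Lipschitz property, each stratum is the graph of a $C^p$ map over a $C^p$ manifold $\mathcal M\subset\mathbb R^P$. Near $\bar\theta\in\mathcal M$, write $\mathcal M$ as the graph of a map $\phi$ over its tangent space $U$. Take $x,x'$ above $\theta,\theta-z$. Pairing the two conditions with $(v,-e_n)$ gives (R4), and summing over $n$ gives (R2). Both survive the addition of a linear term.

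*Choice of $y$.* First exclude, for each $\mathcal M$, the critical values of the map $(\theta,\nu)\mapsto\nabla_{\mathcal M}\mathcal J(\theta)+\nu$ on the normal bundle. They form a null set by Sard's theorem. For the remaining $y$, the critical points of the tilted loss on $\mathcal M$ are non-degenerate. They form a discrete tame set, which is finite. Every $D$-critical point is one of them.

Next, the graph $\Gamma_{\mathcal M}$ of $D\mathcal J$ over $\mathcal M$ has dimension at most $P$, so $\overline{\Gamma_{\mathcal M}}\setminus\Gamma_{\mathcal M}$ has dimension less than $P$. Exclude its projection on the second factor, which is again null.

*Sharpness.* Rename the tilted loss $\mathcal J$, and let $\bar\theta\in\mathcal M$ be a local minimizer. Non-degeneracy gives (R1). By the second exclusion, $D\mathcal J(\theta)$ is bounded away from zero for $\theta\notin\mathcal M$ near $\bar\theta$. By (R2), $v^U\to0$ as $\theta\to\bar\theta$. Hence $|v^V|>2\mu$ for some $\mu>0$ whenever $z\ne0$.

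Put $\Psi_u(z)=\mathcal J(\theta)-F(u)$. Its Clarke subgradients are among the vectors $v^V$. For small $u$ and $\rho$, we claim that
$$\Psi_u\ge0\ \text{ on }\{|z|\le2\rho\}\quad\Longrightarrow\quad\Psi_u(z)\ge2\mu|z|\ \text{ on }\{|z|\le\rho\}. \tag{6}$$
Suppose that the conclusion fails at $z$. Then $\Psi_u+2\mu|\cdot-z|$ attains its minimum over the ball of center $z$ and radius $|z|$ at an interior point. This point is nonzero, and $\Psi_u$ has there a subgradient of norm at most $2\mu$, which is impossible.

Apply (6) to $u=0$. By continuity, $\Psi_u>0$ on the sphere $|z|=\rho$ for small $u$. Its minimum over the ball is then attained at an interior critical point, which must be $0$. So (6) applies to $\Psi_u$ with $\rho/2$. Together with (R4), this gives (R3). ∎

In the proofs below we take $\bar\theta=0$ and $\mathcal J(0)=0$, and cut $\phi$ off so that it has compact support. Let $L\ge\max(1,\mu)$ bound the oracle near $0$, and put $R=8L^2/\mu+2L$. Constants $c,C>0$, and those in $O(\cdot)$, do not depend on $k,\kappa,\gamma_0,\tau$. By (R2), (R3) and Lebourg's mean value theorem,
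$$|v^U|\le C(|u|+|z|),\qquad \mu|z|\le\mathcal J(\theta)-F(u)\le L|z|. \tag{7}$$

**Lemma 3.2 (One step toward the floor).** *If $\langle g,z\rangle\ge\frac\mu2|z|$, $|g|\le2L$ and $s>0$, then $|z-sg|\le\max(|z|-s\mu/4,\ Rs)$.*

**Proof.** We have $|z-sg|^2\le|z|^2-s\mu|z|+4s^2L^2$. If $|z|\ge8sL^2/\mu$, this is at most $(|z|-s\mu/4)^2$. Otherwise use the triangle inequality. ∎

The next lemma uses the geometric step-sizes of Goffin (1977).

**Lemma 3.3 (Warm-up).** *Let $q=1-\mu/(8R)$. If $|\theta_0|$ and $s$ are small and $|z_0|\le2Rs$, the iterates $\theta_{k+1}=\theta_k-sq^kv_k$ satisfy $|\theta_k-\theta_0|\le Cs$ and $|z_k|\le2Rsq^k$.*

**Proof.** The total displacement is at most $Ls/(1-q)$. Since $\phi'$ is small near $0$, we have $z_{k+1}=z_k-sq^k(v_k^V+e_k)$ with $|e_k|\le\mu/2$. Apply Lemma 3.2 inductively. ∎

### 3.4 Proof of Acceleration

We drop the index $k$ and mark the next iterate with $+$.

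**Coordinates adapted to the floor.** Let $\mathbf u=(u^0,\dots,u^{m-1})$ collect the $U$-components of the $x^j$. Set $(\mathsf F\mathbf u)^j=u^{j+1}-\alpha_ju^j$, with $u^m=0$. Since $\gamma_+=\gamma/(1+\tau\gamma)$, we define $\Phi_0(\mathbf u,\gamma)=\phi(u^0)$ and, for $j<m$,
$$\Phi_{j+1}(\mathbf u,\gamma)=\frac{\Phi_j\big(\mathbf u+\gamma\mathsf F\mathbf u,\frac{\gamma}{1+\tau\gamma}\big)-\Phi_j(\mathbf u,\gamma)}{\gamma}+\alpha_j\Phi_j(\mathbf u,\gamma).$$
Exact differences are needed here, because derivatives would leave errors of order $\gamma^2$.

Writing the quotient as an integral of the derivative shows that $\Phi_j$ is $C^{m+2-j}$ up to $\gamma=0$, uniformly in $\tau$. By induction, $\Phi_j$ depends only on $\gamma,u^0,\dots,u^j$, and it vanishes together with its $\mathbf u$-derivative at $\mathbf u=0$. Thus $\Phi_j=O(|\mathbf u|^2)$ and $\nabla_{\mathbf u}\Phi_j=O(|\mathbf u|)$ for $j\le m$.

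For $j<m$, put
$$z^j=(x^j)^V-\Phi_j(\mathbf u,\gamma),\qquad \xi^j=z^j/\beta^{m-j},\qquad \varrho=|\mathbf u|+\beta,$$
and set $z^m=\xi^m=0$. Then $z^0$ is the coordinate $z$ of $\theta$.

The subgradient term in (2) changes $u^0,\dots,u^j$ by $O(\gamma\beta^{m-1-j})$. Therefore
$$\Phi_j(\mathbf u_+,\gamma_+)=\Phi_j+\gamma(\Phi_{j+1}-\alpha_j\Phi_j)+O(\varrho\gamma\beta^{m-1-j}).$$
Subtract this from the $V$-component of (2), and absorb $\Phi_m$ in the error. For all states near $0$ and small $\beta$, we obtain
$$z^j_+=z^j+\gamma\big(z^{j+1}-\alpha_jz^j-c_jv^V\big)+O(\varrho\gamma\beta^{m-1-j}). \tag{8}$$

At rest we have $\mathsf F\mathbf u=0$, hence $\Phi_j=0$ and $\xi^j=0$ for $j\ge1$. So Theorem 3.1 follows from the next statement.

**Proposition 3.4 (Capture).** *There is $\delta>0$ such that, if $\kappa,\beta_0,\tau,|\mathbf u_0|,|\xi_0|\le\delta$, then*
$$|\theta_k|\le C\,\Pi_k,\qquad\text{where}\quad \Pi_k=(|\mathbf u_0|+\beta_0^m)e^{-\omega t_k}+\gamma_k\beta_k^{m-1}.$$

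**Proof.** In the first two steps, assume that $|\xi|\le1$ and that $\varrho$ and $\kappa$ are small.

*Step 1: normal motion.* Divide (8) by $\beta_+^{m-j}$. Since $\gamma=\kappa\beta$ and $\beta/\beta_+=1+\tau\kappa\beta$,
$$\xi^j_+=\xi^j+\kappa\big(\xi^{j+1}-b_jv^V+O(\varrho)\big). \tag{9}$$
For $j=0$, this reads $\xi^0_+=\xi^0-\kappa(v^V+e)$ with $|e|\le|\xi^1|+C\varrho$. If $|e|\le\mu/4$, then (R3) and Lemma 3.2 give
$$|\xi^0_+|\le\max\big(|\xi^0|-\kappa\mu/4,\ R\kappa\big). \tag{10}$$

Put $\zeta^j=\xi^j-b_j\xi^0$ for $1\le j<m$, and $\zeta^m=0$. The subgradient cancels in these variables:
$$\zeta^j_+=\zeta^j+\kappa\big(\zeta^{j+1}-b_j\zeta^1+O(|\xi^0|+\varrho)\big).$$
The matrix of $\zeta\mapsto(\zeta^{j+1}-b_j\zeta^1)_j$ is a companion matrix, with characteristic polynomial $(s+1)^{m-1}$. By Lyapunov's theorem, there is a Euclidean norm in which
$$\|\zeta_+\|\le(1-c\kappa)\|\zeta\|+C\kappa(|\xi^0|+\varrho). \tag{11}$$

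*Step 2: tangential motion.* The vector $v^U$ contains the oscillating term $-\phi'(u^0)^\top v^V$, which is not small relative to $u^0$. We remove it by setting
$$\tilde{\mathbf u}=\mathbf u+\big(0,\dots,0,\ \phi'(u^0)^\top z^{m-1}\big).$$
Then $|\tilde{\mathbf u}-\mathbf u|\le C\beta|\mathbf u|$. Let $\mathcal R=\varrho|\mathbf u|+|z^0|$. By (2) and (7),
$$\mathbf u_+=\mathbf u+\gamma\mathsf F\mathbf u-\gamma(0,\dots,0,v^U)+O(\gamma\mathcal R).$$
By (8), $z^{m-1}_+=z^{m-1}-\gamma v^V+O(\gamma\varrho)$, and this vector is $O(\beta)$. Also $|u^0_+-u^0|\le C\gamma(|\mathbf u|+|z^0|)$. Hence
$$\phi'(u^0_+)^\top z^{m-1}_+-\phi'(u^0)^\top z^{m-1}=-\gamma\,\phi'(u^0)^\top v^V+O(\gamma\mathcal R).$$
By (R1) and (R2),
$$v^U+\phi'(u^0)^\top v^V=Hu^0+O(|\mathbf u|^2+|z^0|). \tag{12}$$
Combining these relations gives
$$\tilde{\mathbf u}_+=(I+\gamma\mathsf A)\tilde{\mathbf u}+O(\gamma\mathcal R),\qquad \mathsf A\mathbf u=\mathsf F\mathbf u-(0,\dots,0,Hu^0). \tag{13}$$
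The eigenvalues of $\mathsf A$ are the roots in Assumption 1. So there are a Euclidean norm and $\omega>0$ with $\|I+\gamma\mathsf A\|\le1-3\omega\gamma$ for small $\gamma$. For small $\varrho$,
$$\|\tilde{\mathbf u}_+\|\le(1-2\omega\gamma)\|\tilde{\mathbf u}\|+C\gamma|z^0|. \tag{14}$$

*Step 3: an invariant region.* Consider the conditions
$$\|\zeta\|\le d_1,\qquad|\xi^0|\le d_2,\qquad\|\tilde{\mathbf u}\|\le d_2 .$$
Choose $d_1$ small, then $d_2$ small relative to $d_1$, then $\delta$ small relative to $d_2$. The conditions hold initially. They imply $|\xi|\le1$, $\varrho\le Cd_2$ and $|e|\le\mu/4$. They are preserved by (11), (10) and (14) respectively, since $Cd_2\le cd_1$, $R\kappa\le d_2$ and $C\beta_0^m\le2\omega d_2$.

*Step 4: the rate.* By (10), $|\xi^0_k|\le e^{-k\kappa\mu/4}+R\kappa$. Since $k\kappa\ge t_k/\beta_0$, we get $|z_k^0|\le C\Pi_k$ when $\beta_0\le\mu/(4\omega)$. When $m\tau\le\omega$, we also have $\Pi_{k+1}\ge(1-\omega\gamma_k)\Pi_k$. Induction in (14) now gives $\|\tilde{\mathbf u}_k\|\le C'\Pi_k$ for a large enough constant $C'$. Finally, $|\theta_k|\le C(|\mathbf u_k|+|z_k^0|)$. ∎

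### 3.5 Cyclic Mini-batches

The same recursion also filters out the sampling error of a fixed cyclic order. Split the data into batches $\mathsf B_0,\dots,\mathsf B_{T-1}$, extended $T$-periodically, and use
$$v_k\in T\sum_{n\in\mathsf B_k}\partial\mathcal J_n(\theta_k).$$

**Theorem 3.5.** *In the setting of Theorem 3.1, assume (R4) and $\tau=0$. With constants $r,\omega,C$ that may depend on the batches, the mini-batch iterates satisfy $|\theta_k-\bar\theta|\le C(e^{-\omega\gamma k}+\beta^m)$.*

**Proof.** Relations (8), (9) and (11) use only the boundedness of $v$, so they remain valid. We replace (10) and (14) by estimates over one cycle $k\le i<k+T$.

*Normal motion.* Let $\Psi^i(u,z)=T\sum_{n\in\mathsf B_i}(\mathcal J_n(\theta)-F_n(u))$. This function is Lipschitz in $z$. By (R4) and the chain rule, it is $C|z|$-Lipschitz in $u$. During a cycle, $u^0$ moves by $O(\gamma)$ and $z^0$ by $O(\kappa\beta^m)$. Thus (R4) gives
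$$\langle v_i^V,z^0_k\rangle=\Psi^i(u^0_k,z^0_k)+o(|z^0_k|)+O(\kappa\beta^m)\qquad\text{as }\varrho\to0.$$
By (7), the mean of the first terms over the cycle is at least $\mu|z_k^0|$. If $|\xi^0_k|\ge d_2/4$ and $\kappa,\varrho$ are small, the mean of the left sides is therefore at least $\frac34\mu|z^0_k|$. Lemma 3.2 with $s=T\kappa$ then gives $|\xi^0_{k+T}|\le|\xi^0_k|$. In all cases $\xi^0$ moves by $O(\kappa)$ during the cycle. So $|\xi^0|\le d_2/2$ persists at the starts of cycles, and $|\xi^0|\le d_2$ in between.

*Tangential motion.* Let $g_i$ and $H_i$ be the gradient and Hessian of $T\sum_{n\in\mathsf B_i}F_n$ at $0$. Their means over a cycle are $0$ and $H$. With $p^m=0$, solve
$$p^j_{i+1}-(1-\alpha_j\gamma)p^j_i=\gamma(p^{j+1}_i-c_jg_i),\qquad j=m-1,\dots,0,$$
among $T$-periodic sequences of mean zero. On that space, the operator on the left has a uniformly bounded inverse for small $\gamma$. Hence $p^j=O(\beta^{m-j})$.

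Now $\mathbf u-\mathbf p$ obeys the recursion of $\mathbf u$, with $v^U-g_i$ in place of $v^U$. By (R4), relation (12) holds for these new variables, with $H_i$ in place of $H$ and $\beta^m$ in place of $|z^0|$. Step 2 therefore gives (13) with matrices $\mathsf A_i$ of mean $\mathsf A$. Since $\prod_i(I+\gamma\mathsf A_i)=I+T\gamma\mathsf A+O(\gamma^2)$,
$$\|\tilde{\mathbf u}_{k+T}\|\le(1-2\omega T\gamma)\|\tilde{\mathbf u}_k\|+C\gamma\beta^m.$$
Within a cycle, $\|\tilde{\mathbf u}_i\|\le(1+C\gamma)\|\tilde{\mathbf u}_k\|+C\gamma\beta^m$. Hence the iterates stay in the region of Step 3, and iterating the displayed inequality proves the result. ∎

## 4 Removing the Warm-up for INNA

### 4.1 Local and Global Statements

In this section, each $\mathcal J_n$ is also assumed to be locally a difference of convex functions. This class contains the $C^2$ functions and is stable under maxima and composition (Hartman, 1959). It therefore covers networks built from ReLU, max-pooling and $C^2$ components.

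**Theorem 4.1 (INNA accelerates without warm-up).** *Let $m=2$ and $\alpha>0$, and let $\bar\theta$ be $C^4$-regular. Under Assumption 1, there are $r,\omega,C>0$ such that (5) holds whenever $\kappa,\beta_0,\tau\le r$ and $|\theta_0-\bar\theta|+|w_0|\le r$.*

**Corollary 4.2 (Arbitrary initialization).** *Fix $\alpha>0$. For almost every tilt of $\mathcal J$ there is $r>0$ such that the following holds for all $\kappa,\tau\in(0,r]$ and $\gamma_0>0$. Every bounded run of (3) converges to a $D$-critical point. If this point is a local minimizer, the iterates and the values converge at rate $O(1/k^2)$.*

Before capture, the iterates may cross the kinks at high speed, and each crossing can inject energy. We show that the Newton term dissipates more than is injected.

### 4.2 A Discrete Energy Inequality

Let $X(\theta)=u+\phi'(u)u+z$. By (R1)–(R3), near $0$,
$$\langle v,X\rangle\ge c(|u|^2+|z|),\qquad |X|^2\le C(|u|^2+|z|).$$
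For a small fixed $\eta>0$, put
$$Q=\tfrac12|w|^2+\eta\langle X(\theta),w\rangle,\qquad E=\mathcal J(\theta)+Q.$$
By (7), $E$ is comparable to $|u|^2+|z|+|w|^2$.

Expand (3), with $\alpha\beta\le1/2$. Up to errors $O(\gamma\beta|w|+\gamma^2)$, the increment of $\frac12|w|^2$ is $-\gamma\langle v,w\rangle-\alpha\gamma|w|^2$. Up to the same errors, that of $\langle X,w\rangle$ is at most $\gamma(C|w|^2-\frac14\langle v,X\rangle)$. Thus, for some $c_1>0$,
$$Q_+-Q\le-\gamma\langle v,w\rangle-c_1\gamma E+C\gamma\beta(|w|+\kappa). \tag{15}$$
For $k\le l$, define
$$\mathcal D_{k,l}=E_l-E_k+c_1\sum_{i=k}^{l-1}\gamma_iE_i.$$

The next proof compares iterates that are several steps apart, as do the multipliers of Zames and Falb (1968).

**Lemma 4.3.** *Suppose that $t_l-t_k\le2$, that $\beta_k$ is small, and that $(\theta_i,w_i)$ is near $0$ for $k\le i\le l$. For $n\ge1$, put $\bar v_i=(v_i+\dots+v_{i+n-1})/n$. Then, with $C$ independent of $n$,*
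$$\mathcal D_{k,l}\le-\sum_{i=k+n}^{l-n}\gamma_i\beta_i\big(\langle v_i,\bar v_i\rangle-C|\bar v_i-\bar v_{i-n}|\big)+C\beta_k\Big(n\kappa+\max_{k\le i\le l}|w_i|\Big). \tag{16}$$
*In particular, $E_l\le E_k+C\beta_k$.*

**Proof.** Summing the decompositions of the $\mathcal J_n$ gives $\mathcal J=h_1-h_2$, with $h_1,h_2$ convex and Lipschitz near $0$. It also gives $v_i=v_i'-v_i''$, with $v'_i\in\partial h_1(\theta_i)$ and $v''_i\in\partial h_2(\theta_i)$.

On $[k,l]$, all step-sizes are comparable to $\gamma_k$ and there are $O(1/\gamma_k)$ indices. In one step, $\theta$ and $w$ change by $O(\gamma_k)$, while $\gamma$ and $\beta\gamma$ change by $O(\gamma_k^2)$. Convexity therefore yields
$$h_1(\theta_i)-h_1(\theta_{i-n})\le n\gamma_i\langle v'_i,w_i-\beta_i\bar v_{i-n}\rangle+Cn^2\gamma_k^2,$$
$$h_2(\theta_{i+n})-h_2(\theta_i)\ge n\gamma_i\langle v''_i,w_i-\beta_i\bar v_i\rangle-Cn^2\gamma_k^2.$$
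Subtract, divide by $n$, and sum over $k+n\le i\le l-n$. The left side telescopes to $\mathcal J(\theta_l)-\mathcal J(\theta_k)+O(n\gamma_k)$. On the right, use
$$\langle v'_i,\bar v_{i-n}\rangle-\langle v''_i,\bar v_i\rangle=\langle v_i,\bar v_i\rangle+\langle v_i',\bar v_{i-n}-\bar v_i\rangle.$$
Add (15), summed over $k\le i<l$. The terms $\gamma_i\langle v_i,w_i\rangle$ cancel, except for at most $2n$ of them. Since $\gamma_k=\kappa\beta_k$, we obtain (16). The last claim is the case $n=1$. ∎

Call an index $i$ *captured* if $|\xi_i|\le\delta$, with $\delta$ from Proposition 3.4.

**Lemma 4.4 (Dissipation before capture).** *There is $c_2>0$ with the following property. If $1\le t_l-t_k\le2$, no index of $[k,l]$ is captured, and $\kappa$, $\beta_k$ and $\max_{[k,l]}|(\theta_i,w_i)|$ are small enough, then $\mathcal D_{k,l}\le-c_2\beta_k$.*

**Proof.** Consider any sequence of such trajectory segments along which the three small quantities tend to zero. It suffices to prove the bound along a subsequence, with $c_2$ independent of the sequence. All limits below are taken along this sequence, with $n$ fixed.

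*Step 1: averaged subgradients cannot stay small.* Set
$$C_1=2+2L/\delta,\qquad C_2=4LC_1/\mu,\qquad j_0=\lceil8C_2\rceil.$$
We claim that eventually, whenever $[i,i+(j_0+1)n]\subset[k,l]$,
$$\max_{0\le j\le j_0}|\bar v_{i+jn}|\ge\min(\mu/2,\delta/4). \tag{17}$$
Put $W=\max(|z^1_i|,\delta\beta_i/2)$. By (8), $z^1$ changes by $O(\gamma_i)=o(\beta_i)$ on this interval. Hence, for $h$ in the interval,
$$z^0_{h+1}-z^0_h=\gamma_i\big(z^1_i-\beta_iv_h^V+o(W)\big). \tag{18}$$
In particular, these increments have norm at most $C_1\gamma_iW$.

Suppose that $|z^0_h|\ge C_2n\gamma_iW$ for some $h=i+jn$ with $0\le j\le j_0$. Applying (R3) at the $n$ indices starting from $h$ gives
$$\langle\bar v_h,z_h^0\rangle\ge\mu|z^0_h|-2LC_1n\gamma_iW\ge\tfrac\mu2|z^0_h|,$$
so (17) holds.

Otherwise $|z^0_{i+jn}|<C_2n\gamma_iW$ for all these $j$. If $W=\delta\beta_i/2$, then $|\xi^1_i|\le\delta/2$ and $|\xi^0_i|\le C_2n\kappa\delta/2$, so $i$ would be captured. Thus $W=|z_i^1|$. Summing (18) over $j_0n$ steps gives
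$$\Big|z_i^1-\frac{\beta_i}{j_0}\sum_{j<j_0}\bar v^V_{i+jn}\Big|\le\frac{2C_2W}{j_0}+o(W)\le\frac W2 .$$
One of these averages therefore has norm at least $W/(2\beta_i)\ge\delta/4$. This proves (17).

*Step 2: a mean ergodic argument.* Extend $v_i$ by zero outside $[k,l]$. Let $\operatorname{av}$ denote the average over $[k,l]$ with weights proportional to $\gamma_i\beta_i$. The normalized weights are monotone and $O(\gamma_k)$, so $\operatorname{av}$ is asymptotically shift-invariant on bounded sequences. By (17),
$$\liminf\operatorname{av}|\bar v_i|^2\ge c_0:=\frac{\min(\mu/2,\delta/4)^2}{j_0+1}\qquad\text{for every }n.$$

Along a subsequence, $\operatorname{av}\langle v_i,v_{i+h}\rangle$ converges for all $h\in\mathbb Z$. The limit is a positive semidefinite sequence. By Herglotz's theorem it equals $\int e^{\mathrm ihs}\,d\nu(s)$, for a finite positive measure $\nu$ on $(-\pi,\pi]$. With $\chi_n(s)=\frac1n\sum_{h=0}^{n-1}e^{\mathrm ihs}$, we get
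$$\operatorname{av}|\bar v_i|^2\to\int|\chi_n|^2d\nu,\qquad \operatorname{av}\langle v_i,\bar v_i\rangle\to\int\chi_n\,d\nu,$$
$$\operatorname{av}|\bar v_i-\bar v_{i-n}|^2\to\int|1-e^{-\mathrm ins}|^2|\chi_n|^2d\nu .$$
As $n\to\infty$, dominated convergence sends these integrals to $\nu(\{0\})$, $\nu(\{0\})$ and $0$. In particular $\nu(\{0\})\ge c_0$.

Fix $n$ large. By (16) and the Cauchy–Schwarz inequality, eventually $\mathcal D_{k,l}\le-\frac{c_0}2\sum_i\gamma_i\beta_i$. The last sum is comparable to $\beta_k$. ∎

### 4.3 Proof of the Rates for INNA

**Proof of Theorem 4.1.** Cut time into consecutive blocks $[k,l]$ with $1\le t_l-t_k\le2$. By Lemma 4.3 and induction on the index, $E\le E_k+C\beta_k$ throughout a block. So the block stays near $0$ when $E_k$ and $\beta_k$ are small.

Lemma 4.3 also gives $E_i\ge E_l-C\beta_k$ on the block. Since $E_i\ge0$, it follows that $\sum_i\gamma_iE_i\ge\lambda(E_l-C\beta_k)$ for every $\lambda\in[0,1]$. Fix $\lambda>0$ with $c_1\lambda C\le c_2/2$. On a block without captured index, Lemma 4.4 yields
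$$(1+c_1\lambda)E_l+\tfrac{c_2}2\beta_k\le E_k .$$

Let $k^*\le\infty$ be the first captured index. For small $r$, the states up to $k^*$ stay in any prescribed neighborhood of $0$. They also satisfy $E_i+\beta_i\le Ce^{-ct_i}$. Since $|(\theta_i,w_i)|\le C\sqrt{E_i}$, this proves (5) up to $k^*$. If $k^*$ is finite, apply Proposition 3.4 from that index. This gives (5) afterwards, possibly with a smaller $\omega$. ∎

**Proof of Corollary 4.2.** Take a tilt given by Proposition 2.1 with $p=4$. Since $\beta_k\to0$, a bounded run is an Euler scheme with vanishing perturbations for
$$\dot\theta=w,\qquad\dot w\in-\alpha w-D\mathcal J(\theta).$$
By the chain rule for $D\mathcal J$ (Castera et al., 2021), the function $\mathcal J+\frac12|w|^2$ has derivative $-\alpha|w|^2$ along solutions. It thus decreases strictly from every state outside the finite set $\{(\theta,0):0\in D\mathcal J(\theta)\}$. By Benaïm et al. (2005, Theorem 3.6 and Proposition 3.27), the limit set of the run lies in this set.

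The limit set is connected, so the run converges. If the limit is a local minimizer, apply Theorem 4.1 from a late index, with $\tau\le\omega/2$. There are finitely many minimizers, so one $r$ serves for all of them. ∎

## 5 Optimality and the Role of the Hyper-parameters

### 5.1 No Stationary Method of Order $m$ Is Faster

A *stationary method of order $m$* is an iteration
$$\theta_k=\theta_0-\sum_{j=1}^kh_jv_{k-j},\qquad \sum_{j\ge1}h_j\zeta^j=\frac{B(\zeta)}{A(\zeta)},$$
where $A,B$ are coprime real polynomials of degree at most $m$, with $A(0)=1$ and $B(0)=0$. This covers every method that starts at rest, stores $m$ vectors, and updates them by fixed linear combinations of themselves and the new subgradient. The coefficients may be tuned to both the loss and the accuracy.

For smooth quadratics, an $m$-th root of the condition number appears in the lower bounds of Arjevani et al. (2016). Here the kink makes $1/\varepsilon$ play that role.

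**Theorem 5.1 (Lower bound).** *Consider*
$$\mathcal J(u_1,u_2,z)=\tfrac12u_1^2+u_2^2+\max(z,-2mz),$$
*with the oracle returning the slope $1$ at $z=0$. Fix $r>0$. There is $c>0$ such that the following holds for all small $\varepsilon$. If a stationary method of order $m$, started at $(r,r,0)$, satisfies $\mathcal J(\theta_k)\le\varepsilon$ for all $k\ge K$, then*
$$K\ge c\,\varepsilon^{-1/m}\log(1/\varepsilon).$$

The minimizer is regular and the starting point lies on the floor. So this matches Theorem 3.1, including the logarithm.

**Proof.** *Step 1: stability.* For $\lambda\in\{1,2\}$, the coordinate $u_\lambda$ has generating function
$$\frac{rA(\zeta)}{(1-\zeta)(A+\lambda B)(\zeta)} .$$
This coordinate is bounded, so $A+\lambda B$ has no zero in the open unit disc. Its coefficients thus have $\ell^1$-norm at most $2^m$. As $A=2(A+B)-(A+2B)$, we get $\|A\|_1\le3\cdot2^m$.

Take $\lambda=1$, multiply by $1-\zeta$ and let $\zeta\uparrow1$. This gives $r|A(1)|\le\sqrt{2\varepsilon}\,|A(1)+B(1)|$. Hence $|A(1)|\le|B(1)|$, and $B(1)\ne0$ by coprimality.

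*Step 2: the kink forces $\|B\|_1\le C\varepsilon$.* Let $g_k\in\{1,-2m\}$ be the slope returned in the variable $z$. We have
$$\sum_jA_jz_{k-j}+\sum_jB_jg_{k-j}=0,$$
and $|z_k|\le\varepsilon$ eventually. Averaging shows that all limit points of the Cesàro means of $g$ lie in $[-\varepsilon,\varepsilon]$. So negative slopes occur infinitely often, with upper density less than $1/m$. There are therefore arbitrarily late $l$ with $g_l<0$ and $g_{l-1}=\dots=g_{l-m}=1$.

The recurrence at $k=l$ gives $|B(1)|\le C\varepsilon$. At $k=l+i$, with $1\le i\le m$, it gives
$$\Big|B(1)-(2m+1)\Big(B_i+\sum_{j<i}B_j\mathbf 1_{g_{l+i-j}<0}\Big)\Big|\le C\varepsilon .$$
By induction, $|B_i|\le C\varepsilon$ for all $i$.

*Step 3: slow motion along the floor.* Write $u_k$ for the first coordinate of $\theta_k$. Factor $(1-\zeta)(A+B)=\prod_{i=0}^m(1-\rho_i\zeta)$, with $\rho_0=1$ and $|\rho_i|\le1$. The sequence $u_k-r$ has generating function $-rB/\prod_i(1-\rho_i\zeta)$, so $|u_k-r|\le Cr\varepsilon k^m$. We can thus choose an integer $n\ge c\varepsilon^{-1/m}$ such that
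$$|u_{jn}-r|\le4^{-m-1}r\qquad(0\le j\le m).$$

Let $\mathsf S$ shift sequences forward by $n$. Then $\prod_i(\mathsf S-\rho_i^n)u=0$. Put $I=\{i:|\rho_i^n|<1/2\}$ and $y=\prod_{i\in I}(\mathsf S-\rho_i^n)u$. Since $|I|\le m$,
$$|y_0|\ge2^{-m-1}r,\qquad |y_k|\le2^m\sqrt{2\varepsilon}\quad(k\ge K).$$
With $d=\lceil K/n\rceil$, we also have $\prod_{i\notin I}(\mathsf S^d-\rho_i^{nd})y=0$. Evaluating at index $0$ gives
$$2^{-d(m+1)}|y_0|\le2^{2m+1}\sqrt{2\varepsilon}.$$
Hence $d\ge c\log(1/\varepsilon)$, and $K\ge(d-1)n$ concludes the proof. ∎

### 5.2 Inertia and the Newton Term Are Both Needed

Without inertia, even adaptive step-sizes do not help.

**Proposition 5.2.** *Apply subgradient descent to $\frac12u^2+(1-u)|z|$, for which $0$ is a regular minimizer, with the convention $\operatorname{sign}(0)=1$. If $0<u_0\le\frac14$ and $|z_0|\le\frac14$, then for arbitrary step-sizes in $[0,\frac14]$ and all $k$,*
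$$|\theta_k|\ge\frac1{4k+2/u_0}.$$

**Proof.** A step of size $s$ gives $u_+=(1-s)u+s|z|$ and $z_+=z-s(1-u)\operatorname{sign}z$. It preserves the conditions $0<u\le\frac14$ and $|z|\le\frac14$. For $Y=u+z^2/2$,
$$Y_+=Y-su+su|z|+\tfrac12s^2(1-u)^2\ge Y-su+\tfrac14s^2\ge Y-Y^2 .$$
Since $Y\le1/2$, we get $1/Y_+\le1/Y+2$. Finally, $|\theta|\ge Y/2$. ∎

Now consider the heavy ball method
$$\theta_{k+1}=\theta_k+(1-a)(\theta_k-\theta_{k-1})-sv_k,\qquad 0<a<1,\quad s>0.$$
It is known to cycle on some smooth convex functions (Lessard et al., 2016). At a kink it has cycles for every tuning, and they are large enough to cancel the gain.

**Proposition 5.3.** *On $\frac12u^2+|z|$, the heavy ball method has a periodic orbit with $u=0$ and*
$$cs/a\le\max_k|z_k|\le s/a,\qquad |z_{k+1}-z_k|\le s/\sqrt a,$$
*where $c>0$ is universal. Started at rest with $u_0\neq0$, it needs at least $a/(3s)$ iterations to halve $|u|$.*

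**Proof.** For the first claim, scale so that $s=1$. Put $\rho=1-a$, and let $n$ be the largest integer with $an^2<1$. Define
$$p_k=\frac1a\Big(\frac{2\rho^k}{1+\rho^n}-1\Big),\qquad0\le k\le n.$$
Then $p_{k+1}=\rho p_k-1$, $p_n=-p_0$ and $n/4\le p_0\le n$. The second differences of $p$ lie in $[0,2a]$, so $p$ is within $an^2/4$ of its chord. Hence $\Sigma=\sum_{k=1}^{n-1}p_k$ satisfies $|\Sigma|<n/4\le p_0$.

Put $z_0=(p_0-\Sigma)/2$ and $z_k-z_{k-1}=p_k$. Both $z_0$ and $z_{n-1}=(p_0+\Sigma)/2$ are positive. By concavity, so are the intermediate terms. Since $(z_n,p_n)=-(z_0,p_0)$, this extends to an orbit of period $2n$.

The upper bounds follow from $|p_k|\le n$. For the lower bound, $p_k\ge p_0-2k$ gives
$$\max_kz_k\ge\max\Big(\frac{p_0}2,\ \sum_{k\ge1}(p_0-2k)_+\Big)\ge cn^2\ge\frac{c}{4a}.$$

For the second claim, as long as $u$ has stayed within $|u_0|/2$ of $u_0$, its increments are at most $\frac{3s}{2a}|u_0|$. ∎

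Thus reaching and keeping accuracy $\varepsilon$ from every initial state forces $s/a=O(\varepsilon)$, and then $\Omega(1/\varepsilon)$ iterations.

INNA with constant $\beta=\gamma$ is the heavy ball method with $s=\gamma^2$ and $a=\alpha\gamma$. The cycle above then has amplitude of order $\gamma$ rather than $\gamma^2$, and its states $(\theta,w)$ tend to $0$ with $\gamma$. So Theorem 4.1 is false for $\beta=\gamma$, while it is true once $\beta/\gamma$ exceeds a constant.

### 5.3 Scheduled Coefficients

The stationarity assumption in Theorem 5.1 cannot be dropped. In contrast with Proposition 5.2, one momentum vector suffices to make scheduling very effective. The schedule below is modeled on projective integration (Gear and Kevrekidis, 2003).

**Proposition 5.4.** *At a $C^3$-regular minimizer, there are nonnegative coefficients, fixed in advance, such that*
$$\theta_{k+1}=\theta_k+a_kw_k-s_kv_k,\qquad w_{k+1}=a'_kw_k-s'_kv_k,\qquad w_0=0,$$
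*satisfies $|\theta_k-\bar\theta|\le Ce^{-c\sqrt k}$ for every $\theta_0$ near $\bar\theta$.*

**Proof.** If $U=\{0\}$, use Lemma 3.3. Otherwise we describe one epoch. It starts from $w=0$ and a point with $|\theta|\le r$ and coordinate $u$, where $r$ is small. Let $n$ be the least integer with $q^n\le r^3$.

First run $n$ steps of Lemma 3.3 with $s=r$. Afterwards $z=O(r^4)$. By (7), the $U$-coordinate has moved by $O(r^2)$.

Then run $n$ steps with $s=r^2$, accumulating the displacement in $w$. Their step-sizes have a sum $S$ comparable to $r^2$. During this phase $z=O(r^2)$, and $z=O(r^4)$ at both ends. The $U$-coordinate moves by $O(Sr)$, so $w^V=O(Sr^2)$. Summing (R2) gives
$$w^U+\phi'(u)^\top w^V=-SHu+O(Sr^2).$$
Thus $w/S=-Hu+O(r^2)$.

Finally add $w/(S\|H\|)$ to $\theta$ and reset $w=0$. The new point is $(I-H/\|H\|)u+O(r^2)$, which has norm at most $(1-c)r$. Repeat with this radius. Epoch $j$ has $O(j)$ iterations, all within $C(1-c)^j$ of the minimizer. ∎

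This gives $O(\log^2(1/\varepsilon))$ subgradient calls, against the dimension-free bound $O(\log^3(1/\varepsilon))$ of Davis and Jiang (2022). Their method is parameter-free, whereas this schedule depends on the constants of the problem.

## 6 Conclusion

Inertia combined with Hessian-driven damping improves the order of convergence on generic non-smooth tame losses, using subgradients alone. With constant coefficients, the optimal complexity for $m$ stored vectors is $\Theta(\varepsilon^{-1/m}\log(1/\varepsilon))$, and INNA attains it for $m=2$.

These rates concern regular minimizers and require hyper-parameters below problem-dependent thresholds. They cover full batches and cyclic mini-batches, but not independent sampling. Whether a stationary method of order $m\ge3$ can attain the optimal complexity without a warm-up remains open.
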